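\documentclass[a4paper]{article}

\usepackage{amsmath,amssymb,mathtools,amsthm,microtype}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{definition}[thm]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Rf}{\mathcal{R}}
\newcommand{\xd}{\xi_{\mathrm{d}}}
\newcommand{\vd}{v_{\mathrm{d}}}
\newcommand{\vN}{v_{\mathrm{N}}}
\newcommand{\vL}{v_{\mathrm{L}}}
\newcommand{\ks}{k_{\mathrm{s}}}
\newcommand{\Th}{T_{\mathrm{h}}}
\newcommand{\Tp}{T_{\mathrm{p}}}

\title{\bf Lyapunov redesign trajectory tracking on the entire set-point region of attraction --\\ A necessary and sufficient condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
For a system in Byrnes-Isidori form with input-to-state stable internal dynamics and a matched perturbation that is bounded only on a given domain, we ask when a region of attraction $\Omega$ obtained for set-point control is also a region of attraction for trajectory tracking.
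The references belong to a compact, shift-invariant, uniformly Lipschitz family in $\Omega$, and the external state has to remain in $\Omega$.
We show that continuous control can track these references from all of $\Omega$ if and only if each of them can be deformed, within $\Omega$ and on a finite time interval, into a trajectory that visits the set-point.
In this case, a continuous time-varying Lyapunov redesign that uses no future values of the reference confines every solution to a tube in $\Omega$, which contracts exponentially to an arbitrarily small width.
The feedback is static in the measured state if the external dynamics have dimension $n\geq4$, and it uses $4-n$ additional integrators otherwise.
The condition holds whenever $\Omega$ is star-shaped about the set-point.
For a convex domain, the design covers every state from which it is possible to stay in the domain.
In general, however, a reachable periodic reference may be impossible to track continuously even though all constant references can be tracked.
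\end{abstract}

\section{Introduction}
Lyapunov redesign \cite{Gut,CL} rejects a matched perturbation wherever a bound on it is known.
If the bound holds only on a domain $\D$, the controller must also keep the state in $\D$.
For a set-point this costs nothing, since every compact sublevel set of the nominal Lyapunov function in $\D$ remains invariant when the boundary layer is thin enough \cite[Sec.~14.2]{Kha}.
Tietze, Wulff and Reger \cite{TWR} extend this analysis to nonconstant references by moving a shrinking sublevel set along the reference.
Their criterion is sufficient, it is evaluated with the reference known before run-time, and it admits only initial errors whose tube fits into $\D$.
This leaves open whether passing from set-points to trajectories really requires giving up initial states or knowing the reference in advance.

The closest result known to us is due to Blanchini and Miani \cite{BM}.
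For linear systems with convex constraints, they show that a convex domain of attraction is also a tracking domain for references that converge to an admissible constant.
Linear predictive control attains the maximal domain for set-point changes \cite{And}, tracks known periodic references \cite{Lim}, or bounds the error for the outputs of a reference generator \cite{DB}.
Funnel control \cite{BIR,Kir} needs no bound on the perturbation, but it confines the state to a funnel around the reference rather than to an arbitrary given region.
Converse Lyapunov-barrier theorems \cite{MLFL,MC} certify a safe closed loop once it is available, and the topological conditions in \cite{Son,KK} are necessary conditions for stabilisation or safety.

\textbf{Contribution:}
We determine exactly when a possibly nonconvex set-point region of attraction $\Omega$ is a tracking region for a compact, shift-invariant, uniformly Lipschitz family of references in $\Omega$ (Theorem~\ref{thm:main}).
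The criterion asks for one open-loop deformation of each reference.
If it fails, no continuous controller that keeps the state in $\Omega$ succeeds, whatever its order and its knowledge of the reference.
If it holds, there is a Lyapunov redesign without preview whose tubes all lie in $\Omega$ and together cover $\Omega$.
For $n<4$, this design contains $4-n$ additional integrators.
We verify the criterion for two classes of regions, obtain the maximal set of initial states for convex $\D$, and show that reachability of the reference does not imply the criterion.

Several tools are borrowed.
Turning open-loop trajectories into a feedback by general position in dimension at least four is an idea of Coron \cite{Cor}.
Alternating periodically between a global and a local controller goes back to \cite{PP}, and re-timing a reference is common in constrained motion control \cite{BTX}.
Our compression onto a grid is modelled on the dual-skeleton argument of engulfing theory \cite{Sta}.

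\textbf{Structure:}
Section~\ref{sec:problem} fixes the setting.
Section~\ref{sec:main} contains the criterion, the construction of the controller and two special cases.
Section~\ref{sec:example} revisits the example of \cite{TWR} and gives the counterexample.
Two auxiliary lemmas are proved in the Appendix.

\section{Problem Definition}\label{sec:problem}
We study the system class of \cite{TWR}, with several inputs allowed,
\begin{subequations}\label{eq:system}
\begin{align}
\dot\xi&=A\xi+B\big(a(\xi,\eta)+b(\xi,\eta)\,u+\Delta(\xi,\eta,t)\big),\\
\dot\eta&=q(\xi,\eta),
\end{align}
\end{subequations}
where $\xi(t)\in\R^n$, $\eta(t)\in\R^{n_\eta}$ and $u(t)\in\R^m$.
The Brunovsk\'y pair $(A,B)$ consists of $m$ integrator chains of lengths $n_1,\dots,n_m$, whose first states form the output $y$.
The known functions $a$ and $b$ are continuous, and $b$ is invertible.
The functions $q$ and $\Delta$ are locally Lipschitz in $(\xi,\eta)$, and $\Delta$ is piecewise continuous in $t$.
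We write $|\cdot|$ for the Euclidean norm.

The internal dynamics have an ISS-Lyapunov function $V_\eta$, that is,
\[
\alpha_1(|\eta|)\leq V_\eta(\eta)\leq\alpha_2(|\eta|),\qquad
\tfrac{\partial V_\eta}{\partial\eta}\,q(\xi,\eta)\leq-\alpha_3(|\eta|)\ \text{ if }\ |\eta|\geq\gamma(|\xi|),
\]
with $\alpha_1,\alpha_2\in\mathcal K_\infty$ and $\alpha_3,\gamma\in\mathcal K$.
The bound $|\Delta|\leq\delta$ is known only on $\D\times\mathcal P\times[0,\infty)$, where $\D\subseteq\{|\xi|<r\}$ is open and $\mathcal P=\{V_\eta<c_r\}$ with $c_r\geq\alpha_2(\gamma(r))$.

Our starting point is a design for one set-point, which we place at the origin.
\begin{definition}[Set-Point Region]
An open set $\Omega$ with $0\in\Omega\subseteq\D$ is a set-point region if there is a locally Lipschitz $k_0:\Omega\to\R^m$ such that the origin of $\dot\xi=A\xi+Bk_0(\xi)$ is asymptotically stable, and all solutions starting in $\Omega$ stay in $\Omega$ and converge to the origin.
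\end{definition}
By the converse theorem \cite[Thm.~4.17]{Kha}, there is a smooth positive definite $J:\Omega\to[0,\infty)$ whose derivative along this system is negative definite and whose sublevel sets $\Omega_c\coloneqq\{J\leq c\}$ are compact.

For a signal $y$ with $y_i\in C^{n_i-1}$, let $\langle y\rangle$ be the curve in $\R^n$ formed by each $y_i$ and its first $n_i-1$ derivatives.
We call such a curve a \emph{motion}.
The external state of \eqref{eq:system} is a motion for all $u$ and $\Delta$.
Linear combinations of motions are motions, and so are concatenations at a common state.

The desired state $\xd=\langle y_{\mathrm d}\rangle$ belongs to a \emph{reference family} $\Rf$ in $\Omega$.
By this we mean a nonempty set of motions on $[0,\infty)$ that have a common Lipschitz constant and take values in a common compact subset of $\Omega$, and which is closed under locally uniform limits and under the shifts $\xd\mapsto\xd(s+\cdot)$, $s\geq0$.
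Thus $\Rf$ is compact, and $\dot\xi_{\mathrm d}=A\xd+B\vd$ with uniformly bounded $\vd$.
A single Lipschitz reference in a compact subset of $\Omega$ is covered by the closure of its shifts.
A time-dependent object assigned to each $\xd\in\Rf$ is \emph{causal} if its value at time $t$ depends only on the restriction of $\xd$ to $[0,t]$.

\begin{definition}[Trackability]\label{def:track}
The reference $\xd$ is trackable from $\Omega$ if, for every $\varepsilon>0$, there are motions $X_\xi:[0,\infty)\to\Omega$ with $X_\xi(0)=\xi$, continuous in $(\xi,t)\in\Omega\times[0,\infty)$, such that $|X_\xi(t)-\xd(t)|\leq\varepsilon$ holds
\begin{itemize}
\item for all $t\geq0$ if $\xi=\xd(0)$, and
\item for all $t$ beyond some time $T_K$ if $\xi$ ranges over a compact set $K\subset\Omega$.
\end{itemize}
\end{definition}
This notion is deliberately weak.
It allows the unperturbed closed-loop solutions of any static or dynamic controller, designed with full knowledge of $\xd$, provided that they depend continuously on the initial state.
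Our aim is to decide when the references are trackable, and then to track them by a causal Lyapunov redesign for every admissible $\Delta$.

\begin{rem}[Role of $\Omega$]
The state is required to remain in $\Omega$.
If $\Omega$ contains all states that can be steered to the origin within $\D$, this is the same as remaining in $\D$, because a motion in $\D$ that ends in $\Omega$ then lies in $\Omega$ throughout.
\end{rem}

\section{Main Results}\label{sec:main}
We first specify the controller that we are looking for and derive its closed-loop properties.
We then characterise its existence.

\subsection{Control Design and Closed Loop}
Let $e\coloneqq\xi-\xd(t)$.
In contrast to \cite{TWR}, the nominal feedback and its Lyapunov function need not be functions of $e$ alone.

\begin{definition}[Tube Design]\label{def:design}
A tube design for $\Rf$ on $\Omega$ assigns to each $\xd\in\Rf$ a function $V(t,\xi)$ and a nominal feedback
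\begin{align}\label{eq:vN}
\vN(t,\xi)=v_0(t,\xi)+\chi(t,\xi)\,\vd(t)
\end{align}
on $[0,\infty)\times\Omega$ with the following properties.
The functions $v_0$, $\chi$ and $V$ are causal, and they are continuous together with all their $\xi$-derivatives.
The function $V$ is locally Lipschitz and satisfies
\begin{subequations}
\begin{gather}
c_-|e|^2+G(\xi)\leq V(t,\xi)\leq c_+|e|^2+G(\xi),\label{eq:bounds}\\
\tfrac{\partial V}{\partial t}+\tfrac{\partial V}{\partial\xi}\,(A\xi+B\vN)\leq-\kappa V\quad\text{for almost all $t$ and all $\xi$.}\label{eq:decay}
\end{gather}
\end{subequations}
Here $c_-,c_+,\kappa>0$ and $G:\Omega\to[0,\infty)$ do not depend on $\xd$.
The function $G$ is smooth, has compact sublevel sets, and vanishes near all references.
\end{definition}

Given a tube design, $\rho\geq\delta$ and $\mu>0$, we use the standard redesign
\begin{align}\label{eq:u}
u=b^{-1}\big(-a+\vN+\vL\big),\qquad
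\vL=-\frac{\rho^2\,w}{\max\{\mu,\rho|w|\}},\qquad
w^\top=\tfrac{\partial V}{\partial\xi}\,B.
\end{align}
This law is continuous in the state, and it is continuous in time whenever $\vd$ is.

\begin{lemma}\label{lem:tube}
Apply \eqref{eq:u} to \eqref{eq:system}.
For every $\xd\in\Rf$, every $t_0\geq0$ and every initial state $(\xi_0,\eta_0)\in\Omega\times\mathcal P$ at time $t_0$, the solution remains in a compact subset of $\Omega\times\mathcal P$, and for all $t\geq t_0$
\begin{align}\label{eq:tube}
c_-|e(t)|^2+G(\xi(t))\leq V(t,\xi(t))\leq V(t_0,\xi_0)\,\mathrm e^{-\kappa(t-t_0)}+\tfrac{\mu}{4\kappa}.
\end{align}
\end{lemma}
\begin{proof}
We argue as in \cite{TWR}.
In $\Omega\times\mathcal P$, the term $w^\top(\vL+\Delta)$ is nonpositive if $\rho|w|\geq\mu$, and it is at most $\rho|w|-\rho^2|w|^2/\mu\leq\mu/4$ otherwise.
Hence $\dot V\leq-\kappa V+\mu/4$, which gives \eqref{eq:tube} as long as the solution is in $\Omega\times\mathcal P$.
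During this time $\xi$ lies in a fixed sublevel set of $G$, so $|\xi|\leq r'$ for some $r'<r$.
The ISS property then yields $V_\eta\leq\max\{V_\eta(\eta_0),\alpha_2(\gamma(r'))\}<c_r$.
Thus the solution stays in a compact subset of $\Omega\times\mathcal P$ and exists for all $t\geq t_0$.
\end{proof}
Every tube \eqref{eq:tube} lies in $\D$, so no inclusion has to be checked.
Any ultimate bound $r_\infty>0$ on $|e|$ is achieved with $\mu<4\kappa c_-r_\infty^2$.

\subsection{Tracking via Retraction of the Reference}
\begin{definition}[Retractability]\label{def:retract}
The reference $\xd$ is retractable in $\Omega$ if there are times $0<t_*<T_*$ and motions $x_\theta:[0,\infty)\to\Omega$, continuous in $(\theta,t)\in[0,1]\times[0,\infty)$, such that
\[
x_0=\xd,\qquad x_1(t_*)=0,\qquad x_\theta(t)=\xd(t)\ \text{ for }t=0\text{ and for }t\geq T_*.
\]
\end{definition}

We build motions with two operations.
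For $x=\langle y\rangle$ and smooth scalar functions $\lambda$ and $\sigma$, let $\lambda\odot x\coloneqq\langle\lambda y\rangle$ and $x^\sigma\coloneqq\langle y\circ\sigma\rangle$.
Their values at $t$ are linear functions of $x(t)$ and $x(\sigma(t))$, respectively.
Let $M_s$ be the diagonal matrix that multiplies each $k$-th derivative of the output by $s^k$.
For bounded $x$ and bounded derivatives of $\sigma$, the product and chain rules give
\begin{subequations}
\begin{align}
(\lambda\odot x)(t)&=\lambda(t)\,x(t)+O\big(\textstyle\max_{1\leq k<n}|\lambda^{(k)}(t)|\big),\label{eq:product}\\
x^\sigma(t)&=M_{\dot\sigma(t)}\,x(\sigma(t))+O\big(\textstyle\max_{2\leq k<n}|\sigma^{(k)}(t)|\big).\label{eq:chain}
\end{align}
\end{subequations}
Fix a smooth nondecreasing $\psi$ with $\psi=0$ on $(-\infty,0]$ and $\psi=1$ on $[1,\infty)$.
We record two consequences.

\emph{Homing.}
For each compact $K\subset\Omega$ there are $\Th>0$ and motions $h_\xi$ in $\Omega$, continuous in $(\xi,t)\in K\times[0,\infty)$, with $h_\xi(0)=\xi$ and $h_\xi=0$ on $[\Th,\infty)$.
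Indeed, take $h_\xi=(1-\psi(\cdot-\Th+1))\odot x$, where $x$ is the solution from $\xi$ under $k_0$ and $\Th$ is large.
Note that $h_0\equiv0$.

\emph{Lags.}
In Definition~\ref{def:retract}, it suffices to have $x_\theta(t)=\xd(t-\ell_\theta)$ for $t\geq T_*$, with a continuous lag $\ell_\theta\geq0$ and $\ell_0=0$.
Re-timing with $\sigma(t)=t+\ell_\theta\,\psi((t-T_*)/S)$ removes the lag, and by \eqref{eq:chain} the motions stay in $\Omega$ if $S$ is large.

\begin{thm}\label{thm:main}
Let $\Omega$ be a set-point region and $\Rf$ a reference family in $\Omega$.
For $n\geq4$, the following statements are equivalent.
\begin{enumerate}
\item[(a)] Every $\xd\in\Rf$ is trackable from $\Omega$.
\item[(b)] Every $\xd\in\Rf$ is retractable in $\Omega$.
\item[(c)] There is a tube design for $\Rf$ on $\Omega$.
\end{enumerate}
For $n<4$ they are equivalent if, in (c), we append $4-n$ integrators $\dot z=u_z$ and replace $\Omega$ by $\Omega\times\{|z|<1\}$ and $\xd$ by $(\xd,0)$.
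\end{thm}

The main work lies in the following lemma, which is proved in Section~\ref{sec:cycle}.
\begin{lemma}\label{lem:cycle}
Let $n\geq4$ and let (b) hold.
Then there are $c,T,L_0>0$, a smooth $\ks:\Omega\to\R^m$, and feedbacks \eqref{eq:vN} with $v_0$ and $\chi$ causal and regular as in Definition~\ref{def:design}, such that all references lie in $\Omega_{c-1}$ and the system $\dot\xi=A\xi+B\vN$ has the following properties for every $\xd\in\Rf$.
\begin{enumerate}
\item[1)] Where $J\geq c$, we have $\vN=\ks$ and $\dot J<0$.
\item[2)] In $\Omega_{c+3}$, we have $|\dot e|\leq L_0|e|$.
\item[3)] If $j\in\mathbb N_0$ and $\xi(jT)\in\Omega_{c+3}$, then $|e((j+1)T)|\leq\frac12|e(jT)|$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We show i) (c)$\Rightarrow$(a), ii) (a)$\Rightarrow$(b), and iii) (b)$\Rightarrow$(c).

i) Let $X_\xi$ be the solution of $\dot\xi=A\xi+B\vN$ from $\xi$, with $z(0)=0$ if $n<4$.
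It is continuous in $(\xi,t)$.
By \eqref{eq:bounds} and \eqref{eq:decay}, it stays in $\Omega$, converges to $\xd$ uniformly on compact sets of initial states, and equals $\xd$ if $\xi=\xd(0)$.

ii) Let $h$ be a homing motion from $\xd(0)$ and $K=h([0,\Th])$.
Take $X_\xi$ from Definition~\ref{def:track}, and put
\[
Y_\xi=\xd+\big(1-\psi(\cdot-T_K)\big)\odot(X_\xi-\xd),\qquad\xi\in K.
\]
For small $\varepsilon$, these motions lie in $\Omega$, and they equal $\xd$ after time $T_K+1$.
Moreover, $Y_{\xd(0)}-\xd=O(\varepsilon)$, so linear interpolation deforms $\xd$ into $Y_{\xd(0)}$ within $\Omega$.
We continue this deformation with the motions that follow $h$ on $[0,s]$ and $Y_{h(s)}(\cdot-s)$ afterwards, where $s$ runs from $0$ to $\Th$.
They have lag $s$, and the last one is at the origin at time $\Th$.
Hence $\xd$ is retractable.

iii) If $n<4$, then $\Omega\times\{|z|<1\}$ is a set-point region with $u_z=-z$, and $(\xd,0)$ is retractable in it.
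So let $n\geq4$ and take $\vN$ from Lemma~\ref{lem:cycle}.
The usual converse Lyapunov functions depend on the future of the closed loop and are not causal.
We therefore transport functions forwards along the flow.

Let $\Phi_j(t,\cdot)$ be the nominal flow from time $jT$ to time $t\geq jT$.
By 1), each $\Omega_{c'}$ with $c'\geq c$ is positively invariant, so $\Phi_j(t,\cdot)$ is a diffeomorphism from $\Omega$ onto an open subset of $\Omega$.
With $\omega=\psi(J-c-2)$ and the diameter $d_\Omega$ of $\Omega$, define
\[
W_j\big(t,\Phi_j(t,\xi)\big)=\big(1-\omega(\xi)\big)\frac{|\xi-\xd(jT)|^2}{d_\Omega^2}+4\,\omega(\xi),
\]
and let $W_j(t,\cdot)=4$ outside $\Phi_j(t,\Omega)$.
Since $W_j(t,\cdot)=4$ outside the compact set $\Phi_j(t,\Omega_{c+3})$, the function $W_j$ has the regularity required of $V$.
It is causal, takes values in $[0,4]$, and is constant along nominal solutions.

For $t\in[jT,(j+2)T]$, the function $W_j$ lies between two fixed positive multiples of $|e|^2$.
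For the lower bound, a point with $W_j<4$ comes from $\Omega_{c+3}$, so 2) gives $W_j\geq\mathrm e^{-4L_0T}|e|^2/d_\Omega^2$.
For the upper bound, if $|e|$ is below a fixed threshold, then by 2) the backward solution stays in $\Omega_c$ until time $jT$, and $W_j\leq\mathrm e^{4L_0T}|e|^2/d_\Omega^2$.
In the remaining cases the bounds follow from $|e|\leq d_\Omega$ and $W_j\leq4$.

Choose $\tau_0\in(0,T)$ such that no solution under $\ks$ passes from $J=c+2$ to $J=c+1$ within time $\tau_0$.
For $j\geq1$, we claim that
\begin{align}\label{eq:compare}
W_j\leq\tfrac14W_{j-1}\quad\text{on }[jT,jT+\tau_0]\times\Omega_{c+1}.
\end{align}
The solution through such a point extends back to a state $\xi(jT)\in\Omega_{c+2}$, so $W_j=|e(jT)|^2/d_\Omega^2\leq1$.
This proves \eqref{eq:compare} if $W_{j-1}=4$.
Otherwise the solution extends further back to $\xi((j-1)T)\in\Omega_{c+3}$, we have $W_{j-1}\geq|e((j-1)T)|^2/d_\Omega^2$, and \eqref{eq:compare} follows from 3).

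By 1) and the compactness of the sublevel sets of $J$, there is a smooth $\alpha:\R\to(0,1]$ with $\dot J\leq-\alpha(J)$ where $J\geq c$.
The function
\[
G=\frac8{\tau_0}\,\psi(J-c)\exp\Big(\int_c^J\frac{\mathrm ds}{\alpha(s)}\Big)
\]
has the properties listed in Definition~\ref{def:design}.
It satisfies $\dot G\leq-G$, and $G\geq8/\tau_0$ outside $\Omega_{c+1}$.
For $t\in[jT,(j+1)T]$, set $\lambda=\min\{1,(t-jT)/\tau_0\}$ and
\[
V=4^{-(t-jT)/T}\Big((1-\lambda)\,\tfrac14W_{j-1}+\lambda W_j\Big)+G,\qquad W_{-1}\coloneqq4W_0.
\]
The pieces agree at the times $jT$, and \eqref{eq:bounds} holds.
The term of $\dot V$ that contains $\dot\lambda$ is nonpositive on $\Omega_{c+1}$ by \eqref{eq:compare}, and it is at most $4/\tau_0\leq G/2$ elsewhere.
Therefore $\dot V\leq-\frac{\ln4}{T}(V-G)-\frac12G$, which gives \eqref{eq:decay} with $\kappa=\min\{\frac{\ln4}{T},\frac12\}$.
\end{proof}

Statement (a) permits a different controller for each reference and ignores the perturbation.
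Theorem~\ref{thm:main} and Lemma~\ref{lem:tube} show that robustness, causality and a uniform exponential rate can then be added without losing a single initial state.

\begin{rem}[Availability of the Reference]
Before run-time, only the family $\Rf$ has to be known.
At time $t$, the controller uses a clock, the current state, $\vd(t)$, and the reference over a past interval of length at most $2T$.
For $n\geq4$ it stores no measurements of the plant.
\end{rem}

\begin{rem}[Limitations]
Theorem~\ref{thm:main} is an existence result, and we do not estimate $\kappa$ or the gains.
The assumption $n\geq4$ enters only through Lemma~\ref{lem:transport}.
We do not know whether the additional integrators can always be avoided for $n<4$.
\end{rem}

\subsection{Construction of the Nominal Feedback}\label{sec:cycle}
Retractability yields a causal family of open-loop motions that lead from all states of a compact set to the reference (Lemma~\ref{lem:planner} in the Appendix).
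These motions may collide, so they need not be the solutions of any feedback.
Collisions can be removed, however, if the initial states are restricted to a graph (Lemma~\ref{lem:transport}).
Each period therefore consists of four phases.
The first holds the states near the reference and sends all others towards the set-point, which leaves only a thin trail in between.
The second compresses the result onto the edges of a grid.
The third carries these edges to the reference, and the fourth contracts the remaining error.

\begin{proof}[Proof of Lemma~\ref{lem:cycle}]
We define $\vN$ on $[0,T]$ with the same law at both ends, and apply this rule to the shifted reference in every later period.
All constants below are independent of $\xd$.

Choose $c_1$ such that all references lie in a compact subset of $\{J<c_1\}$.
Let $K_0=\Omega_{c_1}$ and $K=\Omega_{c_1+1}$, and let $d_0>0$ be the distance from $K_0$ to $\R^n\setminus K$.
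Lemma~\ref{lem:planner} provides a time $\Tp$ and a compact set $K'\supseteq K$.
Fix $c$ with $K'\subset\{J<c-1\}$.
The feedback has the form
\[
\vN=(1-\chi)\,\ks(\xi)+\chi\,\big(\vd(t)+k(t,e)\big),\qquad k(t,0)=0,
\]
so that $\dot e=Ae+Bk(t,e)$ wherever $\chi=1$.
Let $A+BF$ be Hurwitz, and let $|\cdot|_F$ be an inner-product norm that decays exponentially along $\dot e=(A+BF)e$.
With $\beta>0$ chosen below, we use the weights
\[
\chi_1=1-\psi\big(|e|_F/\beta-1\big),\qquad\chi_2=1-\psi\big(J(\xi)-c+1\big).
\]

\emph{i) Grids.}
Choose $\tau>0$ such that, under $\dot e=Ae$, a state $\xi=\xd+e$ starting in $K_0$ moves by less than $d_0/4$ within time $\tau$.
By controllability, the vectors $\mathrm e^{A(\tau-s)}Bu$ span $\R^n$ when $u\in\R^m$ and $s$ ranges over any open interval.
Hence there are distinct $s_1,\dots,s_n\in(0,\tau)$ and $u_i\in\R^m$ such that the vectors $b_i=\mathrm e^{A(\tau-s_i)}Bu_i$ form a basis.
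In this proof, coordinates refer to this basis.
Choose $\varepsilon>0$ with
\begin{align}\label{eq:eps}
3\varepsilon\max_{s\in[0,\tau]}\Vert\mathrm e^{-As}\Vert\sum_i|b_i|<d_0/4.
\end{align}
A \emph{grid} is specified by spacings $\varepsilon_1,\dots,\varepsilon_n\in[\varepsilon,3\varepsilon]$.
Its vertices form the lattice $\sum_i\varepsilon_i\Z\,b_i$, and its edges join vertices that differ by some $\varepsilon_ib_i$.
Let $H_i=\varepsilon_i(\Z+\frac12)$.
We call a point with coordinates $\zeta_i$ \emph{$d$-regular} if $\operatorname{dist}(\zeta_i,H_i)>d$ for all but at most one $i$.

\emph{ii) First phase.}
Choose $c_2\in(0,c_1)$ such that all coordinates of $\mathrm e^{A\tau}\xi$ have modulus at most $\varepsilon/8$ for $\xi\in U\coloneqq\Omega_{c_2}$.
Let $\ks$ be a smooth approximation of $k_0$ under which $\dot J<0$ wherever $J\geq c_2/2$.
Denote its flow by $\varphi_t$, and choose $T_1>0$ with $\varphi_{T_1}(\Omega_{c+3})\subseteq U$.
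The \emph{trail} of $\xd$ is the Lipschitz curve
\[
\Theta(s)=\varphi_{T_1-s}(\xd(s)),\qquad s\in[0,T_1].
\]
Let $Z(\xi)=\mathrm e^{A\tau}(\xi-\xd(T_1))$, with coordinates $Z_i(\xi)$.
We claim that for some grid all points of $Z(U\cup\Theta)$ are $0$-regular.

If $|Z_i(0)|\geq\varepsilon$, then $Z_i(0)$ is an integer multiple of some $\varepsilon_i\in[\varepsilon,2\varepsilon]$.
Otherwise take $\varepsilon_i=3\varepsilon$.
In both cases $\operatorname{dist}(Z_i(0),H_i)\geq\varepsilon/2$.
Hence this distance exceeds $\varepsilon/4$ for all $\varepsilon_i$ in an interval of positive length, and for these spacings $Z_i(U)$ misses $H_i$.
Next, if two coordinates $i\neq l$ of $Z(\Theta(s))$ lie in $H_i$ and $H_l$, then
\[
(\varepsilon_i,\varepsilon_l)=\Big(\frac{Z_i(\Theta(s))}{j+1/2},\ \frac{Z_l(\Theta(s))}{j'+1/2}\Big)\quad\text{for some }j,j'\in\Z.
\]
These countably many Lipschitz curves form a null set in the plane, which proves the claim.

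The set $Z(U\cup\Theta)$ is compact and depends continuously on $\xd$.
Its points are therefore $2d$-regular for some $d>0$, for the given reference and for all references close to it on $[0,T_1]$.
Since $\Rf$ is compact, a finite list of grids and a single $d$ serve all references.
At time $T_1$ the controller selects the first suitable grid in this list, which is a causal choice.

On $[0,T_1]$, let $\chi=\chi_1$ and $k=Fe$, where $\beta$ is so small that the tube $\{|e|_F\leq2\beta\}$ lies in $K_0$.
Consider a solution from $\Omega_{c+3}$.
If it never meets this tube, it ends in $U$.
Otherwise there is a last time $s\leq T_1$ at which it is in the tube, and it ends at $\varphi_{T_1-s}(\xi(s))\in K_0$.
The distance from this point to $\Theta(s)$ tends to zero uniformly as $\beta\to0$.
We can thus fix $\beta$ such that
\begin{align}\label{eq:phase1}
\xi(T_1)\in K_0\ \text{ and }\ \mathrm e^{A\tau}e(T_1)\text{ is $d$-regular}\quad\text{whenever }\xi(0)\in\Omega_{c+3}.
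\end{align}

\emph{iii) Third phase.}
This phase is designed before the second one, because it determines the accuracy required there.
Let $T_2=T_1+\tau$ and $T_3=T_2+\Tp$.
Let $\Gamma$ be the union of the edges of the selected grid that lie in $K-\xd(T_2)$.
By \eqref{eq:eps}, it contains $0$.
It is known at time $T_2$, and only finitely many sets $\Gamma$ occur.
With the motions $p_\xi$ of Lemma~\ref{lem:planner} for the reference $\xd(T_2+\cdot)$, put
\[
e_\zeta(s)=p_{\xd(T_2)+\zeta}(s)-\xd(T_2+s),\qquad\zeta\in\Gamma,\ s\in[0,\Tp].
\]
Then $e_\zeta(0)=\zeta$, $e_\zeta(\Tp)=0$ and $e_0\equiv0$.
For each $\Gamma$, apply Lemma~\ref{lem:transport} to the shifted references for which this $\Gamma$ occurs.
On $[T_2,T_3]$, use the resulting feedback $k$ and $\chi=\chi_2$.
If the tolerance in that lemma is small enough, every solution with $e(T_2)\in\Gamma$ stays in $\{J<c-1\}$, at a fixed distance from its boundary, and satisfies $|e(T_3)|_F<\beta/4$.
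Only finitely many feedbacks occur.
By continuous dependence, there is thus a $d'\in(0,d_0/4)$ such that
\begin{align}\label{eq:phase3}
|e(T_3)|_F<\beta/2\quad\text{whenever }\operatorname{dist}(e(T_2),\Gamma)<d'.
\end{align}

\emph{iv) Second phase.}
On $[T_1,T_2]$, let $\chi=\chi_2$, and let $\zeta_i$ be the coordinates of $\mathrm e^{A(T_2-t)}e$.
They are constant when $k=0$ and $\chi=1$.
With $N>0$ and a small $\vartheta>0$, set
\[
k=-\frac N\vartheta\sin\Big(\frac{2\pi\zeta_i}{\varepsilon_i}\Big)u_i\quad\text{for }t-T_1\in[s_i,s_i+\vartheta),
\]
and $k=0$ at all other times.
As $\vartheta\to0$, the solution during the $i$-th pulse, in rescaled time, converges uniformly to the solution on $[0,N]$ of $\zeta_i'=-\sin(2\pi\zeta_i/\varepsilon_i)$ with all other coordinates constant.
This scalar flow moves $\zeta_i$ by at most $\varepsilon_i/2$.
As $N\to\infty$, it takes all $\zeta_i$ with $\operatorname{dist}(\zeta_i,H_i)\geq d$ uniformly close to $\varepsilon_i\Z$.

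Choose first $N$ large and then $\vartheta$ small.
For a solution satisfying \eqref{eq:phase1}, each coordinate then moves by less than $3\varepsilon$.
By \eqref{eq:eps} and the choice of $\tau$, the state stays within $d_0/2$ of $K_0$, where indeed $\chi_2=1$.
At time $T_2$, all coordinates but at most one are so close to their lattice that $e(T_2)$ is at distance less than $d'$ from an edge.
Edges are shorter than $d_0/4$, so this edge belongs to $\Gamma$.
With \eqref{eq:phase3}, every solution from $\Omega_{c+3}$ satisfies $|e(T_3)|_F<\beta/2$.

\emph{v) Fourth phase and continuity.}
After $T_3$, return to $\chi=\chi_1$ and $k=Fe$.
The pair $(\chi,k)$ can jump only at a fixed finite set of times.
On a short interval after each of them, interpolate linearly in time between the old and the new pair, with the old $k$ frozen at the switching time.
On $\Omega_{c+3}$, this changes a uniformly Lipschitz vector field by a bounded amount on a set of times of arbitrarily small measure.
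By Gronwall's inequality, we still have $|e|_F<\beta$ after the last interpolation.
From then on, $\dot e=(A+BF)e$.

Property 1) holds because both weights vanish where $J\geq c$.
For 2), write
\[
\dot e=Ae+B\big(\chi k+(1-\chi)(\ks-\vd)\big).
\]
Here $k=O(|e|)$ uniformly, $\ks-\vd$ is bounded on $\Omega_{c+3}$, and $\chi=1$ for $|e|_F\leq\beta$.
This gives a constant $L_0$ that does not depend on $T$.
So the error grows by at most a fixed factor until the last interpolation ends, and it decays exponentially afterwards.
Property 3) follows by choosing $T$ large.
\end{proof}

\subsection{Special Cases: Star-Shaped Regions and Convex Domains}
\begin{corollary}\label{cor:star}
Let $\Omega$ be a set-point region such that $s\Omega\subseteq\Omega$ for all $s\in[0,1]$, or such that $M_s\Omega\subseteq\Omega$ for all $s\in[0,1]$.
Then statements (a)--(c) of Theorem~\ref{thm:main} hold for every reference family in $\Omega$.
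\end{corollary}
\begin{proof}
Let $\lambda_S(t)=\psi(t/S)-\psi(t/S-2)$, which equals $1$ on $[S,2S]$ and vanishes outside $[0,3S]$.
In the first case, \eqref{eq:product} shows that $x_\theta=(1-\theta\lambda_S)\odot\xd$ is a retraction for large $S$.

In the second case, re-time $\xd$ with $\sigma(0)=0$ and $\dot\sigma=1-\theta\lambda_S$.
By \eqref{eq:chain}, these motions lie in $\Omega$ for large $S$.
They have lag $2S\theta$, and the last one rests at an equilibrium during $[S,2S]$.
The equilibria in $\Omega$ form the set $M_0\Omega$, which is connected and relatively open in $M_0\R^n$.
So there is a smooth path of equilibria in $\Omega$, with outputs $\bar y(s)$ for $s\in[0,1]$, from this rest point to the origin.
Prolong the rest gradually by $3S'$.
Then deform the output on the added interval, with time counted from its start, through $\bar y(\theta\lambda_{S'})$.
For large $S'$ these motions lie in $\Omega$, and the last one visits the origin.
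\end{proof}
The first case contains the ellipsoids of the classical set-point analysis.
The second case only requires that slowing down is admissible, as it is for bounds on velocity and acceleration in a nonconvex workspace.

\begin{corollary}[Maximal Set]\label{cor:convex}
Let $\D$ be convex with $0\in\D$, and let $\mathcal N$ be the set of states from which some motion stays in $\D$ for all $t\geq0$.
Then $\mathcal N$ is a set-point region.
With $\Omega=\mathcal N$, statements (a)--(c) of Theorem~\ref{thm:main} hold for the family of all motions that have a given Lipschitz constant and stay in a given compact subset of $\D$, provided that this family is nonempty.
\end{corollary}
\begin{proof}
The set $\mathcal N$ is convex, and the values of the references form a compact subset of it.
By Corollary~\ref{cor:star}, it remains to show that $\mathcal N$ is a set-point region.
We use a convex value function, as is done for saturated systems in \cite{Goe}.

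Let $x$ be a motion in $\D$ on $[0,\infty)$, and let $\lambda(t)=1-\varepsilon\psi(t)\mathrm e^{\nu t}$ with $\nu\in(0,1)$.
For $t\geq1$, \eqref{eq:product} gives $\lambda\odot x=\lambda x+(1-\lambda)\,O(\nu)$.
For small $\nu$ and $\varepsilon$, this motion therefore stays in $\D$ until $\lambda=0$, and at that time it is $O(\nu)$.
Up to that time it can be approximated uniformly by a motion with bounded input and the same initial state, and then a linear feedback takes it to the origin.
In particular, $\mathcal N$ is open.

With the Minkowski functional $g$ of $\D$, let $f(x)=|x|^2+\max\{0,(1-g(x))^{-2}-4\}$ on $\D$ and $f=\infty$ elsewhere.
Define
\[
W(\xi)=\inf\Big\{\int_0^\infty f(x)+|v|^2\,\mathrm dt\ \Big|\ \dot x=Ax+Bv,\ x(0)=\xi\Big\}.
\]
This function is convex, and it is finite on $\mathcal N$.
A motion of finite cost is locally $\frac12$-H\"older, so it cannot touch $\partial\D$, as $f(x)$ would not be integrable.
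Hence $W=\infty$ outside $\mathcal N$.
By weak compactness in $L^2$ and Fatou's lemma, the infimum is attained and the sublevel sets of $W$ are compact.
Near the origin, $W$ is the value function of the linear-quadratic regulator.

Let $\xi\in\mathcal N\setminus\{0\}$, and let $p\in\partial W(\xi)$ satisfy $p^\top B=0$.
Along the optimal motion,
\[
\int_0^tp^\top Ax\,\mathrm ds\leq W(x(t))-W(\xi)\leq-\int_0^t|x|^2\,\mathrm ds,
\]
so $p^\top A\xi\leq-|\xi|^2$.
By the minimax theorem, there is then a $v$ with $\max_{p\in\partial W(\xi)}p^\top(A\xi+Bv)<0$.
This condition is open in $(\xi,v)$ and convex in $v$.
A partition of unity thus gives a smooth feedback on $\mathcal N$ that equals the regulator near the origin and strictly decreases $W$ away from the origin.
\end{proof}
From a state outside $\mathcal N$, no controller can keep $\xi$ in $\D$, even for $\Delta=0$.
The set of external initial states in Corollary~\ref{cor:convex} is therefore the largest possible one.

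\section{Illustrative Examples}\label{sec:example}
\subsection{A Convex Domain}
The example of \cite{TWR} has $m=1$, $n=2$ and $\D=(-1,1)^2$.
For $y_{\mathrm d}=0.5\sin t$, the external initial states certified there form an ellipse of area $0.08\sqrt2\,\pi\approx0.36$.
Under $\dot\xi_2=-k\xi_2$ with $k>0$, the state $\xi_1$ moves by at most $1/k$, so $\mathcal N=\D$.
By Corollary~\ref{cor:convex}, a redesign with two additional integrators tracks from the whole square, which has area $4$.
The same design serves all references that stay in a given compact subset of the square and satisfy a given bound on $\ddot y_{\mathrm d}$.

\subsection{A Reachable Reference That Cannot Be Tracked}
\begin{thm}\label{thm:counter}
Let $m=1$ and $n\geq4$.
There are a bounded set-point region $\Omega=\D$ of a linear feedback and a periodic reference $\xd$ in $\Omega$ with the following properties.
Every constant reference in $\Omega$ is trackable from $\Omega$, and from every state of $\Omega$ some motion in $\Omega$ merges with $\xd$ in finite time.
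Nevertheless, $\xd$ is not trackable from $\Omega$.
\end{thm}
\begin{proof}
We construct $\Omega$ so that it misses the closed set
\[
\mathcal O=\{\xi\mid\xi_1=\tfrac12,\ \xi_2=0,\ \xi_3\geq0\}.
\]
The output of a motion in $\Omega$ then has no interior local minimum at height $\frac12$.

i) Let $\bar A=A+BF$ have the eigenvalues $-1,\dots,-n$.
Let $g(t)=(1-\mathrm e^{-t})^n$ and $x=\langle g\rangle$, so that $x(0)=0$ and $x(\infty)=\xi^*\coloneqq[1,0,\dots,0]^\top$.
For $s\in[0,\infty]$, the function $g(s+t)-g(t)$ is a linear combination of $\mathrm e^{-t},\dots,\mathrm e^{-nt}$, whence $\mathrm e^{\bar At}x(s)=x(s+t)-x(t)$.
The set
\[
\mathcal S=\{x(t')-x(t)\mid0\leq t\leq t'\leq\infty\}
\]
is thus compact and positively invariant, and it contains the motion $x$.

Suppose that a point of $\mathcal S$ has $\xi_1=\frac12$ and $\xi_2=0$.
Then $t<t'$ and $\dot g(t)=\dot g(t')$.
This common value is positive, since $\dot g$ vanishes only at $0$ and $\infty$, which would give $\xi_1=1$.
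As $\ddot g>0$ on $(0,\ln n)$ and $\ddot g<0$ on $(\ln n,\infty)$, we obtain $0<t<\ln n<t'<\infty$ and $\xi_3=\ddot g(t')-\ddot g(t)<0$.
Hence $\mathcal S\cap\mathcal O=\emptyset$.
Let $\Omega'$ be the open $\varepsilon$-neighbourhood of $\mathcal S$ in a norm that decreases along $\dot\xi=\bar A\xi$.
It is bounded and positively invariant, and it misses $\mathcal O$ for small $\varepsilon$.

ii) The constant motions are the points of the line $\R\xi^*$.
Let $I$ be the component of $0$ in $\Omega'\cap\R\xi^*$, and let $E$ be the union of the other components.
Then $E$ is closed in $\Omega'$ and bounded away from $0$.
Let $\mathcal Z$ consist of the states in $\Omega'$ whose solution under $\bar A$ meets $E$.
The hitting times are bounded, so $\mathcal Z$ is closed in $\Omega'$.
Thus $\Omega=\Omega'\setminus\mathcal Z$ is open and positively invariant, and it is a set-point region.
The solution from $s\xi^*$, $s\neq0$, has the output $s(1-g)$ and does not return to $\R\xi^*$.
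Hence $\Omega\cap\R\xi^*=I$.
Every constant reference in $I$ is retractable by scaling, as in Corollary~\ref{cor:star}, and is therefore trackable.

iii) Cutting off $1-g$ at a large time gives a motion $\tilde x$ in $\Omega'$ that starts at $0$ and eventually equals $\xi^*$.
Add $\langle\phi\rangle$, where $\phi$ is a trigonometric polynomial of degree at most $n$.
For each $t$, the map from the coefficients to $\langle\phi\rangle(t)$ is onto $\R^n$.
The set $\mathcal Z$ lies in the two-parameter surface $\{s\,\mathrm e^{-\bar At'}\xi^*\}$.
Together with $t$, this makes $3<n$ parameters, so $\tilde x+\langle\phi\rangle$ misses $\mathcal Z$ for almost all coefficients.
Choose them small.
Then $\tilde x+\langle\phi\rangle$ lies in $\Omega$, and so does $\xd=\langle1+\phi\rangle$, whose output exceeds $\frac12$.
Any state of $\Omega$ can be homed to the origin, kept there, and moved by a small motion to $\langle\phi\rangle(0)$ at a multiple of $2\pi$.
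From there a shift of $\tilde x+\langle\phi\rangle$ leads onto $\xd$.

iv) Suppose that $x_\theta=\langle y_\theta\rangle$ is a retraction of $\xd$ in $\Omega$.
The minimum of $y_\theta$ over $[0,T_*]$ is continuous in $\theta$.
It exceeds $\frac12$ for $\theta=0$ and is at most $0$ for $\theta=1$, so it equals $\frac12$ for some $\theta$.
Since $y_\theta>\frac12$ at both ends of the interval, this minimum is attained at an interior time, at which $x_\theta\in\mathcal O$.
This is impossible.
By Theorem~\ref{thm:main}, whose step ii) applies to each reference separately, $\xd$ is not trackable.
\end{proof}
In this example the nominal dynamics are linear and controllable, $\Omega$ is contractible, and every set-point problem in $\Omega$ is solvable.
Set-point control and reachability together therefore do not guarantee continuous tracking.

\section*{Appendix}
The first lemma removes the need for preview.
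The idea is to fall behind the reference until the required part of its future has become known, and to catch up afterwards.

\begin{lemma}[Causal Planner]\label{lem:planner}
Let every $\xd\in\Rf$ be retractable in $\Omega$, and let $K\subset\Omega$ be compact and contain all references.
Then there are $\Tp>0$, a compact set $K'\subset\Omega$ and, for each $\xd\in\Rf$, causal motions $p_\xi:[0,\Tp]\to K'$, $\xi\in K$, with
\[
p_\xi(0)=\xi,\qquad p_\xi(\Tp)=\xd(\Tp),\qquad p_{\xd(0)}=\xd.
\]
The maps $(\xi,t)\mapsto p_\xi(t)$ are equicontinuous as $\xd$ ranges over $\Rf$.
\end{lemma}
\begin{proof}
\emph{i) A finite list of retractions.}
Let $x_\theta$ be a retraction of $x_0\in\Rf$, and let $\lambda$ be smooth, supported in $(0,T_*)$ and equal to $1$ near $t_*$.
If $\xd$ is close to $x_0$ on $[0,T_*]$, then
\[
x_\theta+(1-\theta\lambda)\odot(\xd-x_0)
\]
is a retraction of $\xd$ in a fixed compact subset of $\Omega$.
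Finitely many such neighbourhoods cover $\Rf$.
Let $L$ be the largest of their times $T_*$, and assign to each reference the retraction from the first neighbourhood that contains it.
These retractions are equicontinuous.
Their time $t_*$ and their values on $[0,L]$ are determined by $\xd$ on $[0,L]$, and they equal $\xd$ afterwards.
Take homing motions $h_\xi$, with time $\Th$, on a compact set that contains $K$ and all these retractions.

\emph{ii) A deformation with preview.}
Let $S\geq L+\Th$.
Let $z_\theta$ follow $\xd$ on $[0,S]$ and then the retraction assigned to $\xd(S+\cdot)$.
Thus $z_1(t^*)=0$ for some $t^*\in[S,S+L]$.
We run through three families in succession.
\begin{enumerate}
\item The motions $z_\theta$, with $\theta$ from $0$ to $1$.
\item The motion $z_1$ with a rest of length $\ell$ inserted at $t^*$, with $\ell$ from $0$ to $\Th$.
\item For $s$ from $S+L$ down to $0$ and $s'=\min\{s,t^*\}$, the motion that follows $z_1$ on $[0,s']$, then $h_{z_1(s')}(\cdot-s')$ until time $t^*+\Th$, and then $z_1(\cdot-\Th)$.
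\end{enumerate}
This is an equicontinuous deformation of $\xd$ with fixed initial state.
Its last member follows $h_{\xd(0)}$ until time $t^*+\Th$.
All members, and the motions obtained from the last one by replacing $h_{\xd(0)}$ with $h_\xi$ for $\xi\in K$, lie in a compact subset of $\Omega$ that is independent of $S$.

Each member $x$ has a lag $\ell\in[0,\Th]$ that depends only on the parameter of the deformation, with $x(t)=\xd(t-\ell)$ for $t\geq S+L+\ell$.
The value $x(t)$ is determined by the reference on
\begin{align}\label{eq:lookahead}
[0,t]\ \text{ if }t\leq S,\qquad[0,\max\{S+L,\,t-\ell\}]\ \text{ for every }t.
\end{align}

\emph{iii) Removing the preview.}
Re-time each member of lag $\ell$ with
\[
\sigma_\ell(t)=t-L\,\psi(t/S)+(L+\ell)\,\psi(t/S-2),\qquad t\in[0,\Tp],\quad\Tp=3S.
\]
Since $\dot\sigma_\ell-1$ and all higher derivatives that enter \eqref{eq:chain} are $O(1/S)$, we can fix $S$ so large that $\sigma_\ell$ is increasing and all re-timed motions lie in a compact subset of $\Omega$.
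For $t\leq S+L$ we have $\sigma_\ell(t)\leq\min\{t,S\}$, and for all $t$ we have $\sigma_\ell(t)-\ell\leq t$.
By \eqref{eq:lookahead}, the re-timed members are causal.
They start at $\xd(0)$ and end at $\xd(\Tp)$.

We precede them by the re-timings of $\xd$ with $(1-\theta)t+\theta\sigma_0(t)\leq t$, which have the same properties.
After reparametrisation, this gives a causal equicontinuous family $\hat x_\theta$, $\theta\in[0,1]$, with $\hat x_0=\xd$.
Define
\[
p_\xi=\hat x_{\theta(\xi)}+\big(h_\xi-h_{\xd(0)}\big)^{\sigma_{\Th}},\qquad\theta(\xi)=\min\{1,|\xi-\xd(0)|/\varepsilon\}.
\]
If $\theta(\xi)=1$, this is the re-timed last member with $h_\xi$ in place of $h_{\xd(0)}$.
If $\theta(\xi)<1$, the second term tends to zero uniformly as $\varepsilon\to0$.
So for small $\varepsilon$ all $p_\xi$ lie in a compact set $K'\subset\Omega$.
The other assertions hold by construction.
\end{proof}

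The second lemma is a causal version, for graphs, of the general position argument of \cite{Cor}.

\begin{lemma}[Transport of a Graph]\label{lem:transport}
Let $n\geq4$, and let $\Gamma\ni0$ be a finite union of edges of a grid.
For each reference in a subset of $\Rf$, let $e_\zeta:[0,\Tp]\to\R^n$, $\zeta\in\Gamma$, be causal motions with $e_\zeta(0)=\zeta$ and $e_0\equiv0$, and let the maps $(\zeta,t)\mapsto e_\zeta(t)$ be equicontinuous.
For every tolerance $\varepsilon>0$, one can assign to these references causal feedbacks $k(t,e)$, taken from a finite set, such that the solution of $\dot e=Ae+Bk(t,e)$ from each $\zeta\in\Gamma$ stays within $\varepsilon$ of $e_\zeta$.
Each $k$ is smooth and Lipschitz in $e$, is piecewise continuous in $t$ together with its $e$-derivatives, and satisfies $k(t,0)=0$.
\end{lemma}
\begin{proof}
\emph{i) Reduction to finitely many cases.}
The motion $e_\zeta$ is obtained from $\zeta$ and its integrated input $U(\zeta,t)=B^\top(e_\zeta(t)-\zeta)$ by repeated integration.
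It therefore suffices to approximate $U$ uniformly.
Divide $[0,\Tp]$ by points $t_j=j\tau$.
By the Arzel\`a-Ascoli and Weierstrass theorems, for each $\varepsilon'>0$ there is a finite list of polynomials vanishing at $0$ such that every function $U(\cdot,t_j)$ is within $\varepsilon'$ of one of them on $\Gamma$.
Let $\pi_j$ be the first such polynomial for $j\geq1$, and let $\pi_{-1}=\pi_0=0$.
The input
\[
v(\zeta,t)=\big(\pi_j(\zeta)-\pi_{j-1}(\zeta)\big)/\tau,\qquad t\in[t_j,t_{j+1}),
\]
is causal, and its integral up to $t_{j+1}$ is $\pi_j(\zeta)$.
By equicontinuity, the corresponding solution $Q(\zeta,t)$ from $\zeta$ is uniformly close to $e_\zeta(t)$ if $\tau$ and $\varepsilon'$ are small.
Only finitely many pairs $(v,Q)$ occur.
They are polynomial in $(\zeta,t)$ on each time step and vanish for $\zeta=0$.

\emph{ii) General position.}
Add $\sum_{i<n}t^i\Lambda_i\zeta$ to the input, where $\Lambda_i\in\R^{m\times n}$.
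This adds a term $N_\Lambda(t)\zeta$ to $Q$, with a matrix $N_\Lambda(t)$ that is linear in $\Lambda=(\Lambda_0,\dots,\Lambda_{n-1})$.
By Hermite interpolation, polynomial inputs of degree less than $n$ steer the origin to any state in any positive time.
Hence $\Lambda\mapsto N_\Lambda(t)w$ is onto $\R^n$ whenever $t>0$ and $w\neq0$.

Keeping the notation $(v,Q)$ for the modified pairs, consider for $t>0$ the equations
\begin{align}\label{eq:bad}
Q(\zeta,t)=Q(\zeta',t)\qquad\text{and}\qquad\tfrac{\partial Q}{\partial\zeta}(\zeta,t)\,w=0,
\end{align}
where $\zeta\neq\zeta'$ lie in $\Gamma$ and $w$ is a unit vector in the span of two edge directions.
Each of them imposes $n$ independent affine conditions on $\Lambda$.
These depend smoothly on three parameters on each of finitely many pieces.
Since $n>3$, the values of $\Lambda$ for which one of the equations has a solution form a null set.
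Fix one small $\Lambda$ that avoids these null sets for all the finitely many pairs.
At $t=0$ there is no solution either, since $Q(\zeta,0)=\zeta$.

It follows that $|Q(\zeta,t)-Q(\zeta',t)|/|\zeta-\zeta'|$ is bounded away from zero.
Otherwise, take a convergent sequence of triples $(\zeta,\zeta',t)$ along which the quotient tends to zero.
If the limits of $\zeta$ and $\zeta'$ differ, they solve the first equation in \eqref{eq:bad}.
If they agree, then $\zeta$ and $\zeta'$ eventually lie on edges through the common limit, and a limit point of $(\zeta-\zeta')/|\zeta-\zeta'|$ solves the second equation.

\emph{iii) Extension to a feedback.}
By ii), the assignment $Q(\zeta,t)\mapsto v(\zeta,t)$ is well defined on $Q(\Gamma,t)$, with a Lipschitz constant $L_1$ common to all times and all pairs.
Extend it componentwise by
\[
\tilde k_i(t,e)=\min_{\zeta\in\Gamma}\big(v_i(\zeta,t)+L_1|e-Q(\zeta,t)|\big).
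\]
This feedback is causal, Lipschitz in $e$, and continuous on each time step.
It vanishes at $e=0$, and its solution from $\zeta\in\Gamma$ is $Q(\zeta,\cdot)$.
Finally, mollify $\tilde k$ in $e$ with a fixed narrow kernel and subtract the value at $e=0$.
The result $k$ is uniformly close to $\tilde k$, and Gronwall's inequality completes the proof.
\end{proof}

\end{document}
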